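# Invertibility and Stretched-Exponential Estimation at a Stationary Unit Root in Softplus INGARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhu (2026) found that a softplus INGARCH(1,1) process can be stationary at a unit root, and that estimation proceeds there at the $\sqrt n$ rate when the mean is finite. They assume that the feedback coefficient satisfies $|\beta|<1$. We follow the unit-root line past $\beta=-1$. For intercept $\omega$ and softplus scale $c$, the Lyapunov exponent of the filter is exactly $\log|\beta|+\omega/c$, and the model is invertible if and only if this number is negative. The Poisson quasi-maximum likelihood estimator is consistent throughout that region. For Poisson counts and $\beta<-1$, its error is $|\beta|^{-L(1+o_p(1))}$, where $L$ is the length of the third-longest run of positive counts. Since $L$ grows like a power of $n$, the rate is stretched exponential. We derive the limit law of the logarithm of the error. No estimator improves this power of $n$, except on a null set of parameters.

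## 1 Introduction

The softplus INGARCH(1,1) model of Weiß, Zhu and Hoshiyar (2022) describes counts $X_t$ through their conditional means
$$
M_t=s_c(\omega+\alpha X_{t-1}+\beta M_{t-1}),\qquad s_c(x)=c\log(1+e^{x/c}). \tag{1}
$$
Put $U_t=X_t-M_t$ and $\phi=\alpha+\beta$. At high levels the link is nearly the identity, and the counts nearly satisfy
$$
X_t-\phi X_{t-1}=\omega+U_t-\beta U_{t-1}.
$$
Linear theory restricts each side of this equation. Lu and Zhu (2026) relaxed the autoregressive restriction. They showed that $\phi=1$ is compatible with stationarity when $\omega<0$, and that $M_t$ then has a power-law tail with an explicit index $\kappa$. They kept the moving-average restriction $|\beta|<1$, so their unit-root segment ends at $(\alpha,\beta)=(2,-1)$. The negative drift behind stationarity does not end there. How far past this point can the conditional mean be recovered from the counts, and how accurately can the parameters then be estimated?

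When $\beta<-1$, recursion (1) behaves in two opposite ways. At low levels softplus is flat and errors shrink. At high levels each step multiplies an error by almost $|\beta|$. At a unit root, the visits to high levels have durations with a power-law tail, so the amplification over one visit has no finite moment of any positive order. The usual score and Hessian arguments are therefore unavailable. The transition laws of $M_t$ are also discrete, which rules out arguments based on densities.

We answer both parts of the question. For $\phi=1$, $\alpha>0$ and $\omega<0$,
$$
\text{the model is invertible}\quad\Longleftrightarrow\quad |\beta|<e^{-\omega/c}. \tag{2}
$$
The boundary is the same for Poisson, negative binomial and other infinitely divisible counts. In the part of this region where $\beta<-1$, the unstable visits are highly informative, because only a very accurate parameter value lets the filter follow them to their end. Our main result is that, for Poisson counts, the quasi-maximum likelihood estimator (QMLE) of $\theta=(\omega,\alpha,\beta)^\top$ satisfies
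$$
-\log\|\widehat\theta_n-\theta\|=L_{n,3}\log|\beta|+o_p\big(n^{1/(1+\kappa)}\big).
$$
Here $L_{n,3}$ is the length of the third-longest run of positive counts, which is of exact order $n^{1/(1+\kappa)}$. The estimator thus converges faster than every power of $n$, although the process is stationary, the likelihood is analytic and the support of the observations is fixed. We know of no earlier count model with this property.

Section 2 determines the invertibility region and reviews related work. Section 3 gives the estimation results, and Section 4 concludes. The appendices contain all proofs.

## 2 Softplus count processes beyond $|\beta|<1$

### 2.1 The setting

Fix $c>0$, and let $\mathcal F_t=\sigma(M_s,X_s:s\le t)$. The model consists of (1) and $X_t\mid\mathcal F_{t-1}\sim G_{M_t}$. We use the integer-valued members of the affine class of Lu and Zhu (2026).

**Assumption 1.** $(G_m)_{m\ge0}$ is a convolution semigroup on $\{0,1,2,\dots\}$. The law $G_1$ has mean one, variance $\sigma^2>0$ and finite moments of all orders.

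**Assumption 2.** $\alpha>0$, and either $\phi<1$, or $\phi=1$ and $\omega<0$.

Both assumptions hold throughout. They imply $\beta<1$ but put no lower bound on $\beta$. When $\phi=1$, we write $\kappa=-2\omega/(\alpha^2\sigma^2)$.

Let $f_x(m)=s_c(\omega+\alpha x+\beta m)$. The filter started from $m\geq 0$ is
$$
F_t(m)=f_{X_{t-1}}\circ\cdots\circ f_{X_0}(m),
$$
so that $M_t=F_t(M_0)$. We call a stationary solution *invertible* if, for every $m\ge0$, the error $F_t(m)-M_t$ tends to zero exponentially fast almost surely.

### 2.2 The invertibility region

Write $\eta_t=\omega+\alpha X_{t-1}+\beta M_{t-1}$ and $p_t=s_c'(\eta_t)$. A small filter error is multiplied by $\beta p_t$ at time $t$. The slope of softplus satisfies
$$
p_t=1-e^{-M_t/c}=e^{(\eta_t-M_t)/c}. \tag{3}
$$
Hence $\log p_t$ is linear in $X_{t-1}$, $M_{t-1}$ and $M_t$. This leads to the quantity
$$
\lambda=\log|\beta|+\frac{\omega-(1-\phi)\,\mathbb E X_0}{c}. \tag{4}
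$$
When $\phi=1$, the term $(1-\phi)\mathbb EX_0$ is read as zero, even if the mean is infinite.

**Theorem 1.** *An ergodic stationary solution exists, and every such solution satisfies $\mathbb E\log|\beta p_0|=\lambda$.*

1. *If $\lambda<0$, the solution is invertible, and it is the only stationary solution.*
2. *If $\lambda\ge0$, the solution is not invertible. If $\lambda>0$, then $1/|F_t(m)-M_t|$ is bounded in probability on the event $\{M_0\ne m\}$.*

At $\phi=1$ this gives (2). For example, with $c=1$ and $\omega=-1$, the invertible range is $-e<\beta<1$. The double unit root $\phi=1$, $\beta=-1$ is invertible for every negative intercept. Below the unit root, the criterion involves the law of the counts only through their mean.

### 2.3 Connections with related models

**Contraction on average.** Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018) derive invertibility and consistency from Lipschitz coefficients whose logarithms have negative mean. Such conditions can allow $|\beta|>1$. For $\beta<0$, the one-step coefficient on $[0,\infty)$ is $|\beta|s_c'(\omega+\alpha X_t)$, and its mean logarithm is strictly larger than $\lambda$.

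**Exact criteria.** Chan and Tong (2010) study local invertibility of nonlinear ARMA models through a Lyapunov exponent. They show that a threshold moving average can be invertible although one of its regimes is not. The closest precedent for Theorem 1 is Sorokin (2011), who proves that the sign of the exponent, when nonzero, decides invertibility for EGARCH and VGARCH. His argument uses a positive innovation density. Ours uses the negative Schwarzian derivative of softplus, a tool from interval dynamics (Singer, 1978; Jäger, 2003).

**Fast rates.** Polynomial rates faster than $\sqrt n$ occur at a moving-average unit root (Davis and Dunsmuir, 1996) and near a nonstationary unit root in count models (Barreto-Souza and Chan, 2024; Anne et al., 2026). Exponential rates occur in explosive autoregressions (Anderson, 1959), where the data themselves grow exponentially. For deterministic chaotic systems, Berliner (1991) describes the irregular likelihoods caused by sensitive dependence. Sauer, Grebogi and Yorke (1997) explain how fluctuating finite-time exponents limit the time for which an inexact model can follow a trajectory. A similar mechanism operates in Section 3.

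## 3 Inference

### 3.1 Poisson QMLE

The scale $c$ is known, and a subscript zero marks true parameter values. We observe $X_0,\dots,X_n$ from the stationary solution at $\theta_0$. Let $\widetilde M_t(\theta)$ follow (1) at $\theta$ from a fixed value $\widetilde M_0>0$. The QMLE $\widehat\theta_n$ is any measurable maximizer of
$$
Q_n(\theta)=\sum_{t=1}^n\big[X_t\log\widetilde M_t(\theta)-\widetilde M_t(\theta)\big]
$$
over a compact set $\Theta\subset\{\alpha>0,\ \beta<1\}$ that contains $\theta_0$.

**Theorem 2.** *If $\lambda<0$ at $\theta_0$, then $\widehat\theta_n\to\theta_0$ almost surely.*

The counts may have infinite mean, and $\Theta$ need not satisfy a contraction condition. The proof shows that, on data from an invertible model, the filter forgets its starting value at every candidate parameter.

### 3.2 The rate at the unit root

Let $L_{n,1}\ge L_{n,2}\ge\cdots$ be the lengths of the maximal runs of positive counts in $X_1,\dots,X_n$. Put $a_n=n^{1/(1+\kappa_0)}$, and let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process.

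**Theorem 3.** *Suppose that the counts are conditionally Poisson, that $\theta_0$ is interior to $\Theta$, and that*
$$
\phi_0=1,\qquad -e^{-\omega_0/c}<\beta_0<-1 .
$$
*Then*
$$
-\log\|\widehat\theta_n-\theta_0\|=L_{n,3}\log|\beta_0|+o_p(a_n). \tag{5}
$$
*There is a constant $K_0\in(0,\infty)$ such that $L_{n,j}/a_n\Rightarrow(K_0/\Gamma_j)^{1/(1+\kappa_0)}$, jointly in $j$. Consequently,*
$$
-\frac{\log\|\widehat\theta_n-\theta_0\|}{n^{1/(1+\kappa_0)}}\ \Rightarrow\ \Big(\frac{K_0}{\Gamma_3}\Big)^{1/(1+\kappa_0)}\log|\beta_0|. \tag{6}
$$

The theorem covers every $\kappa_0>0$. For $c=1$ and $\theta_0=(-1,3,-2)^\top$, the logarithm of the error is of order $-n^{9/11}$.

The third run appears because there are three parameters. A filter can follow a run of length $L$ only if its parameter lies within about $|\beta_0|^{-L}$ of a random surface through $\theta_0$. The two longest runs leave a curve undetermined, and the third fixes a point on it. The central step of the proof is to show that the three surfaces meet transversally. The linear approximation at high levels supplies only one of the required directions. The other two come from the exponentially small curvature of softplus at those levels.

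Since run lengths are observed, (5) gives a feasible confidence set. For any fixed $\epsilon\in(0,1)$, the ball around $\widehat\theta_n$ with radius $|\widehat\beta_n|^{-(1-\epsilon)L_{n,3}}$ has coverage tending to one. With $1+\epsilon$ in place of $1-\epsilon$, the coverage tends to zero.

### 3.3 A bound for all estimators

The order $a_n$ cannot be improved, even when the intercept is the only unknown.

**Theorem 4.** *Consider Poisson counts with known $\beta_0<-1$ and $\alpha_0=1-\beta_0$. Let $\bar\omega_n$ be any sequence of estimators. For Lebesgue-almost every $\omega_0<-c\log|\beta_0|$,*
$$
-\log|\bar\omega_n-\omega_0|\le L_{n,1}\log|\beta_0|+o_p(a_n).
$$

## 4 Conclusion

At a unit root, the negative intercept that makes the softplus model stationary also widens its invertibility region, from $|\beta|<1$ to exactly $|\beta|<e^{-\omega/c}$. In the added region with $\beta<-1$, three runs determine the accuracy of the QMLE on the logarithmic scale.

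We have not determined the rate at $\beta=-1$, for $\phi<1$ with $\beta<-1$, or for non-Poisson counts. Theorem 3 concerns the exact maximizer of a very sharply peaked criterion, and its computation remains to be studied. The known scale also matters. Multiplying $\omega$, $\alpha$ and $c$ by a common factor merely rescales the filter, so errors in that direction would not be amplified if $c$ were estimated.

## A Proofs for Section 2

### A.1 Common tools

We abbreviate Lu and Zhu (2026) to LZ. The symbols $\Pr_m$ and $\mathbb E_m$ refer to the law of $(X_0,X_1,\dots)$ when $M_0=m$. The constant $C$ may change from line to line. Put
$$
\Pi_{s,t}=\prod_{j=s+1}^t\beta p_j .
$$
Both $\log s_c$ and $\log s_c'$ are $1/c$-Lipschitz.

We use Lemmas 1, 4 and 7 of LZ, none of which restricts $\beta$. The first two give $\mathbb E_m|U_0|^q\le C_q(1+m^{q/2})$ for $q\ge2$, and $\mathbb E_mM_1/m\to\max(\phi,0)$ as $m\to\infty$. The third gives, for $\phi=1$, $\chi>0$ and $m\to\infty$,
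$$
\begin{aligned}
\mathbb E_mM_1^\chi-m^\chi&=\tfrac12\alpha^2\sigma^2\chi(\chi-1-\kappa)m^{\chi-1}+O(m^{\chi-3/2}),\\
\mathbb E_m(M_1-m)^2&=\alpha^2\sigma^2m+O(1).
\end{aligned} \tag{A.1}
$$
Under Assumption 2, the drift is therefore bounded above, and it is negative at large states. Under every $\Pr_m$, the chain returns to a bounded set infinitely often. Also $\mathbb E_mX_t\le m+Ct$, so $\log(1+X_t)=o(t)$ almost surely.

Let $m_*=s_c(\omega)$. When $\beta<0$, three facts follow from monotonicity.

- A zero count sends every state into $(0,m_*]$.
- Two successive zeros send every state into $J_*=[f_0(m_*),m_*]$. Hence $J_*$ is visited infinitely often.
- For any $\epsilon>0$, the counts $(0,x,0)$ send every state into $(0,\epsilon)$ if $x$ is large enough.

**Lemma 1.** *An ergodic stationary solution exists. Under every such solution, $M_0$ and $X_0$ have a finite moment of some positive order, and $\mathbb E\log|\beta p_0|=\lambda$.*

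*Proof.* By (3), the last claim amounts to $\mathbb E(M_1-\eta_1)=(1-\phi)\mathbb EX_0-\omega$. For $\phi<1$, Theorem 1 of LZ gives existence and all moments, and this identity follows from stationarity.

Let $\phi=1$. With $\chi=1+\kappa/2$, (A.1) gives $\mathbb E_mM_1^\chi\le m^\chi-C^{-1}m^{\kappa/2}+C$. The kernel is Feller, so it has an invariant law, and every invariant law has a finite moment of order $\kappa/2$. The same moment is then finite for $X_0$.

For $K\ge1$, put $\varphi(m)=Km/(K+m)$. Then
$$
|\varphi(y)-\varphi(m)-\varphi'(m)(y-m)|\le K(y-m)^2/(K+m)^2 .
$$
Since $\mathbb E\varphi(M_1)=\mathbb E\varphi(M_0)$ and $\mathbb E_m(M_1-m)=\omega+\mathbb E_m(M_1-\eta_1)$,
$$
\big|\mathbb E[\varphi'(M_0)(\omega+M_1-\eta_1)]\big|\le C\,\mathbb E\frac{K(1+M_0)}{(K+M_0)^2}.
$$
As $K\to\infty$, the right side vanishes by bounded convergence. Also $\varphi'\uparrow1$ and $M_1-\eta_1\ge0$. Monotone convergence gives $\mathbb E(M_1-\eta_1)=-\omega$.

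In both cases, an extremal invariant law yields an ergodic solution. ∎

We say that an interval $J$ *merges* if the diameter of $F_t(J)$ tends to zero exponentially fast. This event depends only on the counts.

**Lemma 2.** *For a compact interval $J\subset(0,\infty)$, define*
$$
S_J=\sum_{t\ge0}\sup_{m,m'\in J}\big|\log G_{F_t(m)}(X_t)-\log G_{F_t(m')}(X_t)\big|.
$$
*Almost surely on the event that $J$ merges, $S_J$ is finite, and it tends to zero as $J$ shrinks to a point. For $m,m'\in J$, every event $A$ and every $K>0$,*
$$
\Pr\nolimits_{m'}(A,\,S_J\le K)\ge e^{-K}\Pr\nolimits_m(A,\,S_J\le K). \tag{A.2}
$$

*Proof.* The laws $G_m$, $m>0$, are compound Poisson. They share an unbounded support containing zero. Moreover, $G_m(x)/G_m(0)$ is a polynomial in $m$ of degree at most $x$ with nonnegative coefficients. Hence, on the support,
$$
|\log G_m(x)-\log G_{m'}(x)|\le C|m-m'|+x|\log m-\log m'|.
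$$
For $t\ge1$, term $t$ of $S_J$ is thus at most $C(1+X_t)\operatorname{diam}F_{t-1}(J)$. This proves finiteness, and dominated convergence gives the limit.

Inequality (A.2) holds for events depending on $X_0,\dots,X_n$ when $S_J$ is replaced by its sum up to $n$. Let $n\to\infty$ and apply the monotone class theorem. ∎

**Lemma 3.** *Suppose that $\lambda<0$ for some ergodic stationary solution. Then every bounded interval merges almost surely under every $\Pr_m$. The laws $\Pr_m$, $m>0$, are equivalent, and $\Pr_0\ll\Pr_1$. The map $m\mapsto\Pr_m$ is continuous in total variation on $[0,\infty)$.*

*Proof.* Merging is immediate if $|\beta|<1$. In Steps 1 and 2, let $\beta\le-1$.

*Step 1. One side of the true state merges.* Work under the stationary solution, so that $\log|\Pi_{0,t}|=\lambda t+o(t)$.

The Schwarzian derivative of $s_c$ is $-[1-(s_c')^2]/(2c^2)<0$. Its sign is preserved under composition, so $|F_t'|^{-1/2}$ is convex. Therefore $|F_t'|\le|\Pi_{0,t}|$ throughout at least one side of $M_0$. In addition, $F_t([t^2,\infty))$ has diameter at most $|\beta|^{t-1}f_{X_0}(t^2)$, which decays faster than exponentially. For all large $t$, one of the intervals $F_t([0,M_0])$ and $F_t([M_0,\infty))$ thus has diameter at most $e^{\lambda t/2}$.

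Fix such a $t$, and let $d_j$ be the diameter of the image of that side at time $j\ge t$. Then
$$
d_{j+1}\le|\beta|p_{j+1}d_j\,e^{|\beta|d_j/c}.
$$
If $t$ is large, then $\log|\Pi_{t,j}|\le\lambda(j-t)+|\lambda|j/4$ for all $j\ge t$. Induction gives $d_j\le2e^{\lambda j/4}$, because the product of the factors $e^{|\beta|d_j/c}$ stays below two. That side merges.

*Step 2. The whole half-line merges.* If $[M_0,\infty)$ merges, then $[0,M_1]$ merges for the shifted counts. By stationarity, $[0,M_0]$ merges with positive probability. Hence, for some $m_1>0$, the interval $[0,m_1]$ merges with positive probability under $\Pr_{m_1}$. By (A.2), the same holds under $\Pr_m$ for $0<m\le m_1$.

Let $A$ be the event that $[0,\infty)$ merges. Prefixing the counts $(0,x,0)$ shows that $\Pr_m(A)>0$ for every $m>0$. By (A.2), this probability is bounded below on $J_*$. Now $\Pr_m(A\mid\mathcal F_{t-1})\ge\Pr_{M_t}(A)$, and $J_*$ is visited infinitely often. Lévy's zero-one law gives $\Pr_m(A)=1$.

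*Step 3. Comparison of laws.* Equivalence and continuity on $(0,\infty)$ now follow from Lemma 2. As $m\downarrow0$, we have $X_0=0$ with probability tending to one, and $f_0(m)\to m_*$. Conditioning on $X_0$ proves the assertions at zero. ∎

### A.2 Proof of Theorem 1

Lemma 1 gives existence and the exponent.

If $\lambda<0$, Lemma 3 gives invertibility. It also shows that the law of $(X_t)_{t\ge0}$ under any stationary solution is equivalent to its law under the ergodic one. The two laws therefore coincide. Under either solution, $M_0$ is the limit in probability of $f_{X_{-1}}\circ\cdots\circ f_{X_{-k}}(0)$. This proves uniqueness.

Let $\lambda\ge0$. Since $\log s_c'$ is $1/c$-Lipschitz,
$$
|s_c(\eta+\Delta)-s_c(\eta)|\ge s_c'(\eta)\,c\,(1-e^{-|\Delta|/c})\ge\frac{s_c'(\eta)|\Delta|}{1+|\Delta|/c}.
$$
On $\{M_0\neq m\}$, take reciprocals and iterate. This gives
$$
\frac1{|F_t(m)-M_t|}\le\frac1{|\Pi_{0,t}|\,|m-M_0|}+\frac{|\beta|}{c}\sum_{j=0}^{t-1}\frac1{|\Pi_{j,t}|}.
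$$
By the ergodic theorem, the right side is at most $e^{o(t)}$, which excludes invertibility. If $\lambda>0$, the first term tends to zero. The sum is then dominated by its extension to all integers $j<t$, which is stationary and finite. ∎

## B Proofs for Section 3

Untilded quantities with no parameter argument are evaluated along the true process. Tildes refer to the initialized filter, and hats to that filter at $\widehat\theta_n$. Put
$$
\ell_t(y)=X_t\log(y/M_t)-y+M_t .
$$
By Theorem 1, $\sum_t\ell_t(\widetilde M_t(\theta_0))$ converges almost surely. Since $\widehat\theta_n$ is a maximizer,
$$
\inf_n\sum_{t=1}^n\ell_t(\widehat M_t)>-\infty\quad\text{a.s.} \tag{B.1}
$$

### B.1 Proof of Theorem 2

Choose $\bar\beta\in(0,1)$ with $\beta\le\bar\beta$ on $\Theta$. For large $C$, the stationary sequence
$$
Z_t=C\sum_{j\ge0}\bar\beta^j(1+X_{t-1-j})
$$
bounds $M_t$ and every $\widetilde M_t(\theta)$, and recursion (1) maps $[0,Z_t]$ into $[0,Z_{t+1}]$. Let $I_{t,k}(\theta)$ be the image at time $t$ of $[0,Z_{t-k}]$. These intervals decrease in $k$ to a compact interval $I_t(\theta)\subset(0,\infty)$. The recursion maps $I_t(\theta)$ onto $I_{t+1}(\theta)$.

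*Step 1. Each $I_t(\theta)$ is a point.* This is clear if $|\beta|<1$, so let $\beta\le-1$. We use a packing argument related to the splitting method of Dubins and Freedman (1966).

Let $\mu$ be the standard exponential law and $w=\mathbb E\mu(I_0(\theta))$. The averages of $\mu(I_t(\theta))$ converge to $w$. For almost every past, this holds for $\Pr_{M_0}$-almost every future. By Lemma 3, it holds for $\Pr_1$-almost every future.

The counts $(0,x,0)$ show that $I_0(\theta)\subset(0,\epsilon)$ has positive probability for every $\epsilon>0$. We can therefore choose any number $N$ of such pasts with pairwise disjoint intervals $I_0(\theta)$. Continue them with one future that is typical for all of them. The maps are injective, so the intervals stay disjoint. Hence $Nw\le1$ for all $N$, and $w=0$.

Denote the point by $M_t(\theta)$. Then $M_t(\theta_0)=M_t$.

*Step 2. The contrast.* This step follows the consistency proof of LZ. We have $\ell_t(y)\le U_t^2/M_t$, whose mean is $\sigma^2$. Conditioning on $\mathcal F_{t-1}$ shows that $\mathbb E\ell_t(M_t(\theta))<0$ unless $M_t(\theta)=M_t$ almost surely. In the latter case,
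$$
(\omega-\omega_0)+(\alpha-\alpha_0)X_t+(\beta-\beta_0)M_t=0\quad\text{a.s.}
$$
Since $X_t$ has positive conditional variance and $M_t$ is nonconstant, this forces $\theta=\theta_0$.

Fix $\theta\ne\theta_0$. Take the supremum of $\ell_t(y)$ over $y\in I_{t,k}(\theta')$ and $\theta'\in\Theta$ with $\|\theta'-\theta\|\le1/k$. By Step 1, it decreases to $\ell_t(M_t(\theta))$, so its mean is negative for large $k$. For $t\ge k$, it bounds $\ell_t(\widetilde M_t(\theta'))$ on that ball.

Finitely many such balls cover the complement in $\Theta$ of any open neighborhood of $\theta_0$. By the ergodic theorem and (B.1), $\widehat\theta_n$ eventually avoids them. ∎

### B.2 Runs of positive counts

From now on, the assumptions of Theorem 3 hold. Write
$$
b=|\beta_0|,\qquad\nu=1+\kappa_0,\qquad a=a_n=n^{1/\nu}.
$$
*With high probability* means with probability tending to one. By Lemma 1, all counts and filter values up to time $n$ are at most $n^C$ with high probability.

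Let $\tau_s=\min\{j\ge0:X_{s+j}=0\}$ and $\tau=\tau_0$. A run *starts* at $s$ if $X_{s-1}=0$. Then $M_s\le m_*$, and the run has length $\tau_s$, possibly zero. It is *$\epsilon$-long* if $1\le s\le n$ and $\tau_s\ge\epsilon a$.

Tail estimates of the following type are known for related chains (Kosygina and Mountford, 2011; Denisov et al., 2025). We prove the version needed here.

**Lemma 4.** *Let $V(m)=C_V+m^\nu+m^{\nu-1/4}$, with $C_V\geq1$ large enough.*

*(i) The process $V(M_t)\mathbf 1_{\{\tau\ge t\}}$ is a supermartingale. Moreover, $\mathbb E_m\tau\le C(1+m)$ and $\Pr_m(\tau\ge y)\le CV(m)y^{-\nu}$.*

*(ii) The points $(s/n,\tau_s/a)$, over starts $s\ge1$, converge to a Poisson process on $[0,\infty)\times(0,\infty]$. Its mean measure gives $[0,u]\times(x,\infty]$ the mass $K_0ux^{-\nu}$, where $0<K_0<\infty$.*

*Proof. Step 1. Bounds.* By (A.1), $V$ has negative drift at large states. At bounded states, a zero count has probability bounded below, so a large $C_V$ absorbs any positive drift. The same argument, applied to $C_V+2m/|\omega_0|$, bounds $\mathbb E_m\tau$.

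For $y\ge1$, let $T_y=\min\{t:M_t\ge y\}$. Optional stopping gives $\Pr_m(T_y\le\tau)\le V(m)y^{-\nu}$. Also $\sup_m\mathbb E_m(T_y\wedge\tau)\le Cy$, so the Markov property gives $\sup_m\mathbb E_m(T_y\wedge\tau)^{2\nu}\le Cy^{2\nu}$.

The increment $T_{2^{j+1}}\wedge\tau-T_{2^j}\wedge\tau$ vanishes unless $T_{2^j}\le\tau$. Its $L^{2\nu}$ norm is therefore at most $CV(m)^{1/(2\nu)}2^{j/2}$. Summing over $j$ gives
$$
\mathbb E_m(T_y\wedge\tau)^{2\nu}\le CV(m)y^\nu. \tag{B.2}
$$
Together with the hitting bound, this proves (i).

*Step 2. The height of a run.* The expectation $\mathbb E_m[V(M_{T_y});T_y\le\tau]$ decreases in $y$ to a limit $W(m)$. For $\delta>0$ and $y>m$, its part on $\{M_{T_y}>(1+\delta)y\}$ is at most
$$
\mathbb E_m(\tau+1)\,\sup_{m'<y}\mathbb E_{m'}[V(M_1);M_1>(1+\delta)y].
$$
This tends to zero, since $|M_1-M_0|\le C(1+|U_0|)$. Hence the overshoot is negligible and $y^\nu\Pr_m(T_y\le\tau)\to W(m)$.

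The function $m^\nu-m^{\nu-1/4}$ has positive drift above some $k_0\ge m_*$. Stopping at the exit from $(k_0,y)$ gives $W(m)\ge m^\nu-m^{\nu-1/4}-k_0^\nu$. Large states can be reached in one step, so $W(m)>0$ for every $m>0$.

*Step 3. The length of a run.* Suppose that $M_0/y\to\epsilon>0$. By (A.1), the moment bounds and Ethier and Kurtz (1986, Theorem 7.4.1), $M_{\lfloor yu\rfloor}/y$ converges to the solution of
$$
dY=\omega_0\,du+\alpha_0\sqrt Y\,dB,\qquad Y_0=\epsilon,
$$
up to exits from compact subsets of $(0,\infty)$. The process $4Y/\alpha_0^2$ is a squared Bessel process of dimension $-2\kappa_0$. It hits zero at a time distributed as $2\epsilon/(\alpha_0^2\mathsf G)$, where $\mathsf G$ is standard gamma with shape $\nu$ (Göing-Jaeschke and Yor, 2003).

Above level $\delta y$, a zero count has probability at most $e^{-\delta y}$. From below that level, the run ends in mean time at most $C(1+\delta y)$. Thus $\tau/y\Rightarrow2\epsilon/(\alpha_0^2\mathsf G)$.

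Now start from a fixed $m>0$ and apply the Markov property at $T_{\epsilon y}$. By (B.2),
$$
y^\nu\Pr\nolimits_m(T_{\epsilon y}\wedge\tau\ge\delta y)\le CV(m)\epsilon^\nu\delta^{-2\nu}.
$$
Off this event, $\tau\ge y$ requires at least $(1-\delta)y$ steps after $T_{\epsilon y}$. Conversely, $y$ such steps suffice. Let $y\to\infty$, then $\epsilon\to0$, then $\delta\to0$. This gives
$$
y^\nu\Pr\nolimits_m(\tau\ge y)\to c_\nu W(m),\qquad c_\nu=(2/\alpha_0^2)^\nu/\Gamma(\nu+1).
$$

*Step 4. Poisson convergence.* By (i), bounded convergence and the ergodic theorem,
$$
\sum_{s\le nu}\mathbf 1_{\{X_{s-1}=0\}}\Pr\nolimits_{M_s}(\tau>xa)\xrightarrow{p}K_0ux^{-\nu},\qquad K_0=c_\nu\mathbb E[W(M_0);X_{-1}=0].
$$
The summands are the conditional exceedance probabilities of successive runs, and each is $O(1/n)$. By Durrett and Resnick (1978, Theorem 3.1), convergence of these sums and negligibility of their terms imply (ii). ∎

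The incomplete runs at the ends of the sample have length $O_p(1)$. Lemma 4 therefore proves the limit of $L_{n,j}/a$ in Theorem 3. It also shows that there are $O_p(1)$ runs that are $\epsilon$-long. With high probability, they lie at distance at least $n/\log n$ from each other and from both ends of the sample.

For fixed $N$, events $B_s\in\mathcal F_{s+N-1}$ and large $n$, part (i) gives
$$
\Pr(B_s\text{ occurs at the start }s\text{ of an }\epsilon\text{-long run})\le\frac C{\epsilon^\nu}\max_{s\le n}\mathbb E[V(M_{s+N});X_{s-1}=0,\tau_s\ge N,B_s]. \tag{B.3}
$$
Without $B_s$, the expectation is at most $V(m_*)$.

### B.3 Sensitivity of the filter

Put $e_t=(1,X_{t-1},M_{t-1})^\top$. The gradient $\widetilde D_t=\partial_\theta\widetilde M_t$ satisfies
$$
\widetilde D_t=\widetilde p_t(\widetilde e_t+\beta\widetilde D_{t-1})=\sum_{j=1}^t\widetilde\Pi_{j,t}\,\widetilde p_j\widetilde e_j. \tag{B.4}
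$$
Let $D_t(\theta)$ be the corresponding sum over all $j\le t$, computed from the stationary filter $M_j(\theta)$. Let $R(s,t)$ be the length of the longest string of positive counts among $X_{s+1},\dots,X_t$.

**Lemma 5.** *There are a closed ball $\mathcal N$ around $\theta_0$ and $\gamma>0$ with the following properties.*

*(i) Almost surely, $D_t(\cdot)$ is continuous on $\mathcal N$, and $\widetilde M_t(\theta)-M_t(\theta)$ and $\widetilde D_t(\theta)-D_t(\theta)$ tend to zero exponentially fast, uniformly on $\mathcal N$.*

*(ii) For every $\epsilon>0$, with high probability, for all $\theta\in\mathcal N$ and $0\le s\le t\le n$,*
$$
\log|\widetilde\Pi_{s,t}(\theta)|\le\epsilon a+R(s,t)\log|\beta|-\tfrac\gamma2\,[t-s-R(s,t)]. \tag{B.5}
$$

*Proof. Step 1. A stationary majorant.* Take the supremum of $\log|\beta p_t|$ over all parameters within $1/k$ of $\theta_0$ and all filters started in $[0,\infty)$ at time $t-k$. Let $\xi_t$ be the maximum of this supremum and $-k$. It is a bounded function of $X_{t-k},\dots,X_{t-1}$.

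Since $\beta<0$, these filters lie in $I_{t,k-1}(\theta)$. Hence $\xi_t$ decreases to $\log(bp_t)$ as $k\to\infty$. Fix $k$ so that $\mathbb E\xi_t=-3\gamma<0$ and the ball $\mathcal N$ of radius $1/k$ lies in $\Theta\cap\{\beta<-1\}$.

After $k$ steps, the distance between any two filters is multiplied at time $t$ by at most $e^{\xi_t}$. The partial sums of $\xi_t$ are $-3\gamma t+o(|t|)$, and $\log Z_t=o(|t|)$. Thus $M_t(\cdot)$ and the series $D_t(\cdot)$ are uniform limits of continuous functions, and the filter error decays exponentially. The difference $\widetilde D_t-D_t$ obeys a linear recursion with coefficient at most $e^{\xi_t}$ in absolute value and exponentially small forcing. This proves (i).

*Step 2. Blocks of runs.* Group the runs, each with its closing zero, into blocks of $N$. Let $H_j$ be the length of block $j$, and let $Y_j$ be the sum of $\xi_t+\gamma$ over it. Then $|Y_j|\le C_2H_j$ for a constant $C_2$. Fix $q\in(1,\min(\nu,2))$. By Lemma 4, the conditional $L^q$ norm of $H_j$ is at most $CN$.

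Let $A_N$ be the event that $\sum_{t=k}^{j-1}\xi_t>-2\gamma j$ for some $j\ge N$. The ergodic theorem, Lemma 3 and Dini's theorem give $\sup_{m\le m_*}\Pr_m(A_N)\to0$. By Hölder's inequality, the conditional mean of $Y_j$ is at most $C-\gamma N+o(N)$. Fix $N$ so that it is at most $-1$.

Put $Y_j'=Y_j\mathbf 1_{\{H_j\le\epsilon a\}}$ and $z=(q-1)\log a/(2C_2\epsilon a)$. The inequality $e^x\le1+x+|x|^qe^{|x|}$ gives, for large $n$,
$$
\mathbb E[e^{zY_j'}\mid\text{past}]\le1-z/2+Cz^qa^{(q-1)/2}\le1 .
$$
Apply the maximal inequality from each of the first $n$ blocks. With probability at least $1-1/n$, every sum of consecutive $Y_j'$ that begins there is at most $2(\log n)/z=C\epsilon a$.

*Step 3. Long blocks.* A block with $H_j>\epsilon a$ contains an $\epsilon/(2N)$-long run. With high probability it contains only one, and the rest of the block has length at most $\epsilon a$. Bound $\log|\beta\widetilde p_t|$ by $\log|\beta|$ inside these runs and by $\xi_t$ elsewhere. Incomplete blocks and the initial stretch add at most $C\epsilon a$.

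If $(s,t]$ meets at most one long block, we obtain (B.5) with $C\epsilon$ in place of $\epsilon$. Otherwise $t-s\ge n/(2\log n)$, and the sum is at most $O_p(a)-\gamma(t-s)\le-\gamma(t-s)/2$. Since $C$ does not depend on $\epsilon$, (ii) follows. ∎

Call $t$ *$\delta$-regular* if $M_t\ge1/\delta$ and $|U_t|\le\delta M_t$. At such a time, $M_{t+1}/M_t=1+O(\delta)$.

**Lemma 6.** *Fix $\epsilon,\delta>0$. For large $n$, the probability that some run starting at $s\le n$ has a time in $[s+K,\,s+\tau_s-\epsilon a]$ that is not $\delta$-regular is at most $C_{\epsilon,\delta}K^{-\kappa_0}$.*

*Proof.* The moment bounds give $\sup_m\mathbb E_m[V(M_1);\,0\text{ is not }\delta\text{-regular}]\le C_\delta$. Apply Lemma 4(i) before and after the irregular time. The probability is at most $nC_\delta\sum_{j\ge K}j^{-\nu}(\epsilon a)^{-\nu}$. ∎

Fix $\delta_0\le1/2$ so small that $M_{t+1}\le b^{1/3}M_t$ and $bp_{t+1}\ge b^{2/3}$ at every $\delta_0$-regular time. Suppose that all times in $[t_0,t_1)$ are $\delta_0$-regular, and that
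$$
y_t=q_ty_{t-1}+d_t,\qquad|q_t|\ge b^{2/3},\qquad\|d_t\|\le4M_{t-1}\qquad(t_0<t\le t_1).
$$
Summing a geometric series gives, with $C_1=1+4/(b^{1/3}-1)$,
$$
\Big\|\frac{y_{t_1}}{q_{t_0+1}\cdots q_{t_1}}-y_{t_0}\Big\|\le C_1M_{t_0}. \tag{B.6}
$$
A solution that exceeds $2C_1M_t$ therefore grows geometrically for as long as the times remain regular. The next lemma shows that, in a long run, any given directional derivative is likely to reach that size.

**Lemma 7.** *For a unit vector $v$ and $y_0\in\mathbb R$, let $y_t=p_t(v^\top e_t+\beta_0y_{t-1})$. For fixed $K$ and $K'$,*
$$
\mathbb E_m\big[V(M_N);\ \tau\ge N,\ |y_t|\le2C_1M_t\text{ for }K\le t\le N\big]\to0\qquad(N\to\infty),
$$
*uniformly over $m\le m_*$, $|y_0|\le K'$ and $\|v\|=1$.*

*Proof. Step 1. Reduction to large states.* The expectation decreases in $N$ by Lemma 4. It is upper semicontinuous in $(m,y_0,v)$, being a uniformly convergent sum over count sequences of continuous weights times indicators of closed sets. By Dini's theorem, we may fix $(m,y_0,v)$.

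Put $T=4/(c\log b)$. We claim that
$$
\sup_{y_0}\Pr\nolimits_m\big(\tau\ge2Tm,\ |y_t|\le2C_1M_t\text{ for }t\le Tm\big)\to0\qquad(m\to\infty). \tag{B.7}
$$
By (A.1), $\mathbb E_mV(M_{\lceil2Tm\rceil})^2\le CV(m)^2$. Given (B.7), the Cauchy–Schwarz inequality shows that the expectation in the lemma, with $K=0$ and $N=\lceil 2Tm\rceil$, is $o(V(m))$ uniformly in $y_0$.

For the original initial state, stop at the first $t\ge K$ with $M_t\ge y$. Paths not stopped by time $N$ contribute at most $V(y)\Pr_m(\tau\ge N)\to0$. By the Markov property and Lemma 4, the other paths contribute in the limit at most $V(m)$ times a factor that vanishes as $y\to\infty$. So (B.7) implies the lemma.

On $\{\tau\ge2Tm\}$, Lemma 4 shows that $M_t\in[\epsilon m,m/\epsilon]$ for all $t\le Tm$, except with probability $O(\epsilon)+o(1)$. To prove (B.7), we may therefore fix $\epsilon$ and stop all processes when they leave this window.

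*Step 2. Removing the linear part.* Write $v=(v_\omega,v_\alpha,v_\beta)^\top$, and set
$$
B=\frac{v_\alpha+v_\beta}{\alpha_0},\qquad A=\frac{v_\omega-B\omega_0}{\alpha_0},\qquad w_t=y_t-A-BM_t .
$$
Using $\alpha_0+\beta_0=1$, we obtain
$$
w_t=p_t(\beta_0w_{t-1}-v_\beta U_{t-1})+\rho_t,\qquad\rho_t=-A(1-p_t)-B(M_t-p_t\eta_t).
$$
By (3), $\rho_t=-e^{-M_t/c}[A+B(M_t+c+o(1))]$ in the window. On the event in (B.7), $|w_t|\le m^2$ for large $m$.

*Step 3. The case $v_\beta\ne0$.* Fix a time $j$ and a large constant $C_3$. The normal approximation to $U_j$, used on the appropriate side, shows that $|w_{j+1}|\ge C_3\sqrt m$ has conditional probability bounded below. Afterwards,
$$
|w_{j+1+l}|\ge b^{2l/3}\Big[|w_{j+1}|-\sum_{i=1}^lb^{-2i/3}(|U_{j+i}|+1)\Big].
$$
The stopped sum has conditional mean $O(\sqrt m)$. Choose $C_3$ so that it is below $C_3\sqrt m/2$ with probability at least $1/2$. Each block of $C\log m$ steps then has conditional probability bounded below of producing an exit or a value $|w_t|>m^2$. The number of blocks before $Tm$ tends to infinity, which proves (B.7).

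*Step 4. The case $v_\beta=0$.* Now $(A,B)\ne(0,0)$, and $m^{-2}\le|\rho_t|e^{M_t/c}\le m^2$ for large $m$. We must show that $\rho_t$ cannot repeatedly cancel the growth of $w_t$. Call $t$ *critical* if
$$
\big|\log|w_{t-1}|+M_t/c\big|\le4\log m .
$$
Given $\mathcal F_{t-2}$, only $O(\log m)$ values of $X_{t-1}$ make $t$ critical within the window. Each has probability $O(m^{-1/2})$. The expected number of critical times up to $Tm$ is thus $O(\sqrt m\log m)$.

At a noncritical time, one of $|w_{t-1}|$ and $|\rho_t|$ is at least $m^2$ times the other. Hence
$$
|w_t|\ge\max\big(\sqrt b\,|w_{t-1}|,\ m^{-3}e^{-M_t/c}\big).
$$
Put $z_t=-M_t/c$ at critical times and $z_t=\log|w_t|$ otherwise. Then
$$
z_t-z_{t-1}\ge
\begin{cases}
\tfrac12\log b,&\text{if neither }t-1\text{ nor }t\text{ is critical},\\
-4\log m,&\text{if only }t\text{ is critical},\\
-(M_t-M_{t-1})/c-3\log m,&\text{if }t-1\text{ is critical}.
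\end{cases}
$$
In the window, $M_t-M_{t-1}=\alpha_0U_{t-1}+O(1)$. The stopped sum of $U_t$ over critical times is a martingale with variance $O(m^{3/2}\log m)$, so it is $o_p(m)$. Since $z_1\ge-m/c-o_p(m)$, paths that stay in the window satisfy
$$
z_{\lfloor Tm\rfloor}\ge\tfrac12Tm\log b-m/c-o_p(m)=m/c-o_p(m).
$$
On the event in (B.7), however, $z_t\le2\log m$. This proves (B.7). ∎

**Lemma 8.** *Fix $\epsilon_0>0$ and a probability tolerance. For every sufficiently large $N$, there is a ball $\mathcal N'$ around $\theta_0$ such that the following holds for large $n$, outside an event with probability below the tolerance. For any three distinct $\epsilon_0$-long runs, with starts $s_1,s_2,s_3$, and any unit vector $v$, some $i$ satisfies*
$$
|v^\top\widetilde D_{s_i+N}(\theta)|\ge3C_1M_{s_i+N}\qquad\text{for all }\theta\in\mathcal N'.
$$

*Proof.* In this proof, long means $\epsilon_0$-long. Each choice below discards an event of arbitrarily small probability.

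Choose $J$ so that there are at most $J$ long runs. By Lemma 6, choose $K$ so that each long run is $\delta_0$-regular on $[s+K,s+\epsilon_0a/2]$. By (B.3) and dominated convergence, choose $K'$ so that each satisfies
$$
\|D_s\|+\|D_{s+K}\|+C_1M_{s+K}\le K'.
$$
For $N\ge K$, put $g_s=D_{s+N}/\Pi_{s+K,s+N}$. By (B.6), $\|g_s\|\le K'$.

At each start $s$, consider every set of at most two runs among the first $J$ long runs that precede it. For each set, choose a unit vector orthogonal to the corresponding vectors $g$. This gives at most $(J+1)^2$ vectors, all $\mathcal F_{s-1}$-measurable.

By Lemma 7 and (B.3), there is $N_0$, independent of $N$, with the following property. For each long run and each vector $v$ chosen at its start, $|v^\top D_t|>2C_1M_t$ for some $t\in[s+K,s+N_0]$. For $N\ge N_0$, (B.6) then gives $|v^\top g_s|\ge b^{-N_0}$.

List any three long runs in time order. Each vector $g_{s_i}$ lies at distance at least $b^{-N_0}$ from the span of its predecessors. Their determinant is therefore at least $b^{-3N_0}$ in absolute value. As their norms are at most $K'$,
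$$
\min_{\|v\|=1}\max_i|v^\top g_{s_i}|\ge c_0>0,
$$
where $c_0$ does not depend on $N$. Moreover, $|\Pi_{s+K,s+N}|/M_{s+N}\ge b^{(N-K)/3}/K'$. For large $N$, every unit $v$ thus satisfies $|v^\top D_{s_i+N}|\ge4C_1M_{s_i+N}$ for some $i$.

Finally, Lemma 5(i), (B.3) and dominated convergence give a ball $\mathcal N'$ on which $\|\widetilde D_{s+N}(\theta)-D_{s+N}\|\le1$ for every long run. ∎

The last lemma shows that the score contributed by a run is unlikely to cancel.

**Lemma 9.** *Let $\Xi_j=\sum_{t=0}^j(X_t/M_t-1)\Pi_{0,t}$. If $j_n\to\infty$ and $\epsilon_n\to0$, then $\sup_x\Pr_m(|\Xi_{j_n}-x|\le\epsilon_n)\to0$, uniformly for $m$ in compact subsets of $(0,\infty)$.*

*Proof.* Regard $\Xi_j$ as a function of $m$ and the counts. Since $p_t/M_t\le1/c$, term $t\ge1$ is bounded by $C(1+X_t)\exp(\sum_{k<i<t}\xi_i)$, with $k$ and $\xi_i$ from Lemma 5. These bounds involve neither $m$ nor $X_0$. By Lemma 3, they are summable almost surely under every $\Pr_m$.

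Hence $\Xi_j$ converges uniformly in $m$ to a limit $\Xi$ that is continuous in $m$. Moreover, $|\Xi-X_0/m|$ is bounded by a finite function of $X_1,X_2,\dots$.

Suppose that $\Xi$ were constant under $\Pr_m$. By Lemma 3, one sequence $X_1,X_2,\dots$ would give that constant for every value of $X_0$. This contradicts the last bound. So the mass $q(m)$ of the largest atom of $\Xi$ is less than one. The law of $\Xi$ is weakly continuous in $m$, again by Lemma 3. Thus $q$ is upper semicontinuous and $\sup_{J_*}q<1$.

For any $x$, the Markov property gives $\Pr_m(\Xi=x\mid\mathcal F_{t-1})\le q(M_t)$. Since $J_*$ is visited infinitely often, Lévy's zero-one law gives $\Pr_m(\Xi=x)=0$.

If $m_n\to m>0$, the law of $\Xi_{j_n}$ under $\Pr_{m_n}$ converges to this atomless law. The distribution functions then converge uniformly, which proves the lemma. ∎

### B.4 Proof of Theorem 3

It remains to prove (5). Write $h=\widehat\theta_n-\theta_0$, which tends to zero by Theorem 2.

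*Step 1. A bound on the total filter error.* We use the standard Hellinger and covering argument; see Wong and Shen (1995). Put
$$
\Lambda_n(\theta)=\sum_{t=1}^n\Big[\ell_t(\widetilde M_t(\theta))+\big(\widetilde M_t(\theta)^{1/2}-M_t^{1/2}\big)^2\Big].
$$
The Poisson generating function gives $\mathbb Ee^{\Lambda_n(\theta)/2}=1$. By (B.4), (B.5) and $s_c'/s_c\le1/c$, the gradient of $\Lambda_n$ is at most $e^{O_p(a)}$ on $\mathcal N$.

A net of mesh $e^{-Ka}$ has $O(e^{3Ka})$ points. By Markov's inequality, $\Lambda_n\le8Ka$ on the net with high probability. Hence $\sup_{\mathcal N}\Lambda_n\le O_p(a)$, and (B.1) gives
$$
\sum_{t=1}^n\big(\widehat M_t^{1/2}-M_t^{1/2}\big)^2=O_p(a). \tag{B.8}
$$

*Step 2. The fitted filter follows the three longest runs.* In the rest of the proof we discard events of arbitrarily small probability. Write $L_i=L_{n,i}$, and let $s_i$ be the start of the corresponding run. By Lemma 4, we may assume that $\epsilon_0a\le L_3\le L_1\le a/\epsilon_0$. Fix a small $\epsilon>0$ and put
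$$
t_i=s_i+L_i-\lceil2\epsilon a\rceil,\qquad i=1,2,3.
$$
Let $\delta\le\delta_0$ be small. Choose $N$ so that Lemma 8 holds and all times in $[s_i+N,\,s_i+L_i-\epsilon a]$ are $\delta$-regular. We may assume that $\widehat\theta_n\in\mathcal N'$ and $\|h\|\le\delta$.

At a regular time, the ratio $x_t=\widehat M_t/M_t$ satisfies
$$
x_{t+1}=\max\{0,\ 1-b(x_t-1)\}+O(\delta).
$$
The error term is uniform, since $\widehat\eta_{t+1}<0$ when $x_t>4$. For small $\delta$, the inequality $|x_t-1|\ge1/2$ therefore passes from $t$ to $t+1$.

If this inequality held anywhere in $[s_i+N,t_i]$, it would hold at $\epsilon a-1$ or more regular times. Each contributes at least $1/(20\delta)$ to (B.8). Taking $\delta$ small enough excludes this, so
$$
|\widehat M_t-M_t|<M_t/2\qquad(s_i+N\le t\le t_i,\ i=1,2,3). \tag{B.9}
$$
At these times, for small $\delta$, we also have $|\widehat\beta_n|s_c'\ge be^{-\epsilon}\ge b^{2/3}$ between $\eta_t$ and $\widehat\eta_t$.

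*Step 3. The upper bound on the error.* We may assume $\|h\|\ge e^{-a\log n}$. Put $v=h/\|h\|$ and $y_t=(\widehat M_t-M_t)/\|h\|$. Then
$$
y_t=\bar p_t(v^\top e_t+\widehat\beta_ny_{t-1}),
$$
where $\bar p_t$ is a value of $s_c'$ between $\eta_t$ and $\widehat\eta_t$.

Since $s_i\ge n/\log n$, the initialization error at $s_i+N$ is $o(\|h\|)$. Lemma 8 and the mean value theorem give $|y_{s_i+N}|\ge2C_1M_{s_i+N}$ for some $i\le3$. By (B.6) and (B.9),
$$
n^C\ge|\widehat M_{t_i}-M_{t_i}|\ge\|h\|\,(be^{-\epsilon})^{L_3-3\epsilon a}.
$$
As $\epsilon$ is arbitrary, $-\log\|h\|\ge L_3\log b-o_p(a)$.

*Step 4. Isolating the third run.* To prove the reverse inequality, suppose that
$$
\|h\|\le b^{-L_3}e^{-\zeta a} \tag{B.10}
$$
for some fixed $\zeta>0$. Decreasing $\zeta$ enlarges this event. By Lemma 4, we may thus assume that $\zeta\le\epsilon_0\log b$ and $(L_3-L_4)\log b\ge\zeta a$.

Take $\epsilon$ small relative to $\zeta$. Write $x\lesssim y$ if $x\le e^{C\epsilon a}y$, with $C$ independent of $\epsilon$. Under (B.10), we may replace $|\beta|$ by $b$ in (B.5) on the segment from $\theta_0$ to $\widehat\theta_n$. Define
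$$
r=s_3+\Big\lfloor\frac{\zeta a}{2\log b}\Big\rfloor,\qquad u=s_3+L_3,\qquad r'=u+\lceil a\log n\rceil,\qquad Y=b^{L_3}e^{-\zeta a/2}.
$$
Each of $b^{r-s_3}$, $b^{u-r}$ and $b^{L_4}$ is at most $bY$.

Choose a unit vector $v$ orthogonal to $\widehat D_{t_1}$ and $\widehat D_{t_2}$, and now put $y_t=v^\top\widehat D_t$. For $i=1,2$, (B.6) gives $|y_t|\le C_1M_t$ on $[s_i+N,t_i]$. The index supplied by Lemma 8 must therefore be $3$. Another use of (B.6) gives $|y_r|\gtrsim e^{\zeta a/2}$.

We claim that
$$
\big|y_t-y_r\widehat\Pi_{r,t}\mathbf 1_{\{r\le t\le r'\}}\big|\lesssim Y\qquad(0\le t\le n). \tag{B.11}
$$
This is already known on $[s_i+N,t_i]$ for $i=1,2$. For $t\in[r,r']$, iterate (B.4) back to $r$ and use (B.5) with $R\le\max(u-r,L_4)$.

For any other $t$, iterate back to the latest of $0,t_1,t_2$ not exceeding $t$, where $y$ vanishes. The resulting intervals $(j,t]$ contain at most $3\epsilon a$ times from either of the two longest runs. If $t<r$, they contain at most $r-s_3$ times from the third. If $t>r'$ and an interval meets the third run, its length is at least $a\log n$, and the last term of (B.5) dominates. This proves (B.11).

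*Step 5. The score cannot vanish.* Put $\psi_t=(X_t/M_t-1)p_t$. As a function of $\eta_t$, it is bounded and Lipschitz with constants $C(1+X_t)$, since $s_c$ and $\log s_c$ have bounded first and second derivatives. The first-order condition in direction $v$ is
$$
\sum_{t=1}^n\widehat\psi_t\,(v^\top\widehat e_t+\widehat\beta_ny_{t-1})=0 .
$$
Together with (B.11) and the lower bound on $|y_r|$, it gives
$$
\Big|\sum_{t=r}^{r'}\widehat\psi_{t+1}\widehat\Pi_{r,t}\Big|\lesssim Ye^{-\zeta a/2}. \tag{B.12}
$$

For $r-1\le t\le r'$, the two longest runs are too distant to contribute in (B.5). Thus $\|\widetilde D_t(\theta)\|\lesssim b^{L_3}$ on the segment from $\theta_0$ to $\widehat\theta_n$. By (B.10), $|\widehat\eta_{t+1}-\eta_{t+1}|\lesssim e^{-\zeta a}$. Since $\log s_c'$ is Lipschitz and $|\widehat\Pi_{r,t}|\lesssim Y$, (B.12) also holds without hats.

Next, $|\Pi_{r,u+2}|\gtrsim Y$. Indeed, $bp_t\ge be^{-\epsilon}$ for $r<t\le t_3$, and at most $3\epsilon a$ times remain. The variables $-\log p_t=s_c(-\eta_t)/c$ have conditional moments of every order that are bounded uniformly in the state. By Burkholder's inequality and a union bound, their sum over any $3\epsilon a$ consecutive times in the sample is at most $C\epsilon a$, with high probability.

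Dividing (B.12), without hats, by $|\Pi_{r,u+2}|$ now yields, for small $\epsilon$,
$$
\Big|x+\sum_{t=u+2}^{r'+1}(X_t/M_t-1)\Pi_{u+2,t}\Big|\le e^{-\zeta a/4}, \tag{B.13}
$$
where $x=\sum_{t=r+1}^{u+1}(X_t/M_t-1)\Pi_{r,t}/\Pi_{r,u+2}$.

Define $r,u,r'$ and $x$ in the same way for each $\epsilon_0$-long run, taken in time order. Then $u$ is a stopping time, and $x$ is $\mathcal F_{u+1}$-measurable. Since $M_{u+1}\le m_*$, the state $M_{u+2}$ is bounded in probability and is at least $f_0(m_*)$. By Lemma 9, (B.13) has vanishing probability for each such run, and there are $O_p(1)$ of them. Hence (B.10) has vanishing probability. This proves (5), and (6) follows from Lemma 4. ∎

### B.5 Proof of Theorem 4

By Lemma 3, it suffices to work under the law $\Pr^\omega$ with intercept $\omega$ and $M_0=\widetilde M_0$. Let $\mathcal L_n(\omega)$ be the likelihood of $X_0,\dots,X_n$ under this law. Its logarithm equals $Q_n$ up to a term free of $\omega$.

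For $j\ge1$, let $A_{n,j}(\omega)$ be the event that
$$
\inf_{|\omega'-\omega|\le e^{-j}}\mathcal L_n(\omega')\ge\tfrac12\mathcal L_n(\omega)\qquad\text{and}\qquad|\bar\omega_n-\omega|\le e^{-j}(nj)^{-2}.
$$
Let $I$ be a bounded interval and $I'$ its neighborhood of radius one. For $\omega\in I$, the first condition implies $\mathcal L_n(\omega)\le e^j\int_{I'}\mathcal L_n(\omega')\,d\omega'$. For each sample, the second confines $\omega$ to an interval of length $2e^{-j}(nj)^{-2}$. Summing over samples gives
$$
\int_I\Pr\nolimits^\omega(A_{n,j}(\omega))\,d\omega\le2|I'|(nj)^{-2}.
$$
This is summable in $n$ and $j$. For almost every $\omega$, therefore, $\Pr^\omega(\bigcup_jA_{n,j}(\omega))\to0$.

Fix such a value $\omega_0<-c\log b$ and $\epsilon>0$. By (B.4) and (B.5), with high probability,
$$
|\partial_\omega\log\mathcal L_n|\le b^{L_{n,1}}e^{\epsilon a/2}
$$
on a fixed neighborhood of $\omega_0$. The first condition then holds for $j=\lceil L_{n,1}\log b+\epsilon a\rceil$. The second must fail with high probability, so $-\log|\bar\omega_n-\omega_0|\le j+2\log(nj)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
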